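# A short proof of the large-sample properties of REML in semiparametric regression for pathway effects

Claude

*Autonomous unpublished manuscript*

## Abstract

Kernel machine regression relates a continuous outcome to the genes in a pathway, and its variance components are usually estimated by restricted maximum likelihood (REML). Kim et al. (2013) stated that two versions of this estimator are consistent, converge at rate $\sqrt n$, and have a normal or mixture limit. We give a short, self-contained proof for Gaussian data with a fixed number of covariates. We assume that the covariance matrix, its inverse and its first two derivatives are bounded in operator norm near the true parameter, and that the information per observation is uniformly nonsingular. These assumptions follow from those of their rate theorem. Under them, a consistent local maximizer exists, and every consistent solution of the REML equations converges at rate $\sqrt n$. Its standardized limit is normal at an interior point, and a two-component mixture when one coordinate is at a left endpoint. We also make two corrections. The classical regularity conditions cited for their consistency and limit theorems are insufficient on their own. Their strict inequality between mean squared errors is false, because the two versions have the same estimating equations.

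**Keywords:** Boundary parameter; Gaussian quadratic form; Kernel machine; Mixed model; Restricted maximum likelihood

## 1. Introduction

The joint effect of the genes in a pathway can be modeled as a Gaussian random function of their expression levels. Liu et al. (2007) used this representation to fit kernel machines by REML. Kim et al. (2013) studied the large-sample behavior of that estimator and of a profile version. We abbreviate these papers as LLG and KPZ. The main result of KPZ, their Theorems 1–3, consists of consistency, the $\sqrt n$ rate, and the limit distribution in the interior and on the boundary.

The established proofs of such results control the observed information matrix. Mardia and Marshall (1984) and Cressie and Lahiri (1993, 1996) do so through a general theorem of Sweeting (1980). The most accessible treatment we know is that of Bachoc (2014, 2020), for stationary processes with mean zero. It uses three derivatives of the covariance, an expansion involving the Hessian, and the Lindeberg–Feller theorem. Jiang (1996) treats REML for linear variance components without normality. Boundary points require a further theory (Chernoff, 1954; Chant, 1974; Self and Liang, 1987; Geyer, 1994; Vu and Zhou, 1997). KPZ combine the results of Cressie and Lahiri with this boundary theory and with simultaneous diagonalization.

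Our aim is a proof that needs none of these theorems and never forms the Hessian. It has two steps.

1. The moment generating function of a Gaussian quadratic form gives both the normal limit of the score and a uniform linear approximation to it.
2. The first-order condition for a maximum then gives existence, the rate and both limit distributions.

The individual devices are not new. Error contrasts are due to Patterson and Thompson (1971) and Harville (1974). Linearizing an estimating function without differentiating it goes back to Huber (1967), and locating a solution in a small ball to Cramér (1946). Keshavarz et al. (2016) used uniform bounds on Gaussian quadratic forms to study a different covariance estimator. King and Rockafellar (1993) studied constrained estimators through their first-order conditions. Our contribution is to combine these ideas into one brief argument.

We work under two conditions, H1 and H2, which bound the covariance matrices and keep the information nonsingular. They follow from conditions C1, C3 and C4 in Theorem 2 of KPZ, so their condition C2 on the observed information is unnecessary. For their Theorems 1 and 3, KPZ cite only classical conditions RC1–RC4. We show that these alone do not imply consistency, so a condition on how information accumulates must be added. We also show that Theorem 4 of KPZ, on mean squared errors, is false.

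Section 2 sets out the model and the estimators. Section 3 states the results, and Section 4 discusses their scope. All proofs are in Appendix A.

## 2. Semiparametric regression

Consider the model
$$Y=X\beta+\mathbf r(Z)+\epsilon,\qquad \mathbf r(Z)\sim N(0,\tau\mathbf K),\qquad \epsilon\sim N(0,\sigma^2I),\tag{1}$$
with independent random terms. The $n\times q$ matrix $X$ has rank $q$, and $q$ is fixed. The matrix $\mathbf K$ has entries $K(\mathbf z_a,\mathbf z_b)$, where $\mathbf z_a\in\mathbb R^p$ holds the expression levels of subject $a$. We condition on the design, and $p$ may depend on $n$. The kernels of interest are:

- the polynomial kernel $(\mathbf z^T\mathbf z')^d$, with $\theta=(\tau,\sigma^2)$;
- the neural network kernel $\tanh(\mathbf z^T\mathbf z')$, with $\theta=(\tau,\sigma^2)$, on designs that make $\mathbf K$ positive semidefinite;
- the Gaussian kernel $\exp(-|\mathbf z-\mathbf z'|^2/\rho)$, with $\theta=(\tau,\rho,\sigma^2)$ and $\rho>0$.

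Thus $Y\sim N(X\beta,\Sigma(\theta_0))$, where $\Sigma(\theta)=\sigma^2I+\tau\mathbf K$ and $\theta_0$ is the true value. The parameter space $\Omega\subset\mathbb R^k$ is a fixed product of nondegenerate intervals on which $\Sigma$ is positive definite. The particular form of $\Sigma$ is used only in Theorem 1, part (1.2), and in Theorem 5.

Put
$$f(\beta,\theta)=-\tfrac12\log\det\Sigma-\tfrac12\log\det(X^T\Sigma^{-1}X)-\tfrac12(Y-X\beta)^T\Sigma^{-1}(Y-X\beta),\tag{2}$$
and let $\hat\beta(\theta)=(X^T\Sigma^{-1}X)^{-1}X^T\Sigma^{-1}Y$. The restricted log likelihood is $l(\theta)=f(\hat\beta(\theta),\theta)$. LLG differentiate $f$ and then substitute $\hat\beta$, whereas KPZ substitute first. Their scores are
$$s_1(\theta)=\nabla_\theta f(\beta,\theta)\big|_{\beta=\hat\beta(\theta)},\qquad s_2(\theta)=\nabla l(\theta).$$

Appendix A.1 shows that $s_1=s_2$, so one analysis covers both estimators. We call $\hat\theta\in\Omega$ a *solution* if
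$$\nabla l(\hat\theta)^T(\theta-\hat\theta)\le0\quad\text{for all }\theta\in\Omega.\tag{3}$$
At an interior point this is the score equation. Every local maximizer is a solution, including one on the boundary. A *consistent solution* is a sequence of estimators that tends to $\theta_0$ in probability and satisfies (3) with probability tending to one.

## 3. Asymptotic properties

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm and $\|\cdot\|_F$ for the Frobenius norm. The symbols $\Sigma_i$ and $\Sigma_{ij}$ denote partial derivatives in $\theta$. Positive constants $c,C$ may change from line to line but do not depend on $n$ or $\theta$, and $n$ is always sufficiently large. Define
$$P=\Sigma^{-1}-\Sigma^{-1}X(X^T\Sigma^{-1}X)^{-1}X^T\Sigma^{-1},\qquad J_n(\theta)_{ij}=\frac{\operatorname{tr}(P\Sigma_iP\Sigma_j)}{2n}.$$
Then $J_n=J_n(\theta_0)$ is the restricted information per observation.

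Fix a compact rectangle $\Theta\subset\Omega$ that is a neighborhood of $\theta_0$ relative to $\Omega$. Our conditions are the following.

**H1.** On $\Theta$, the matrix $\Sigma$ is twice continuously differentiable, and $\|\Sigma\|$, $\|\Sigma^{-1}\|$, $\|\Sigma_i\|$ and $\|\Sigma_{ij}\|$ are at most $C$.

**H2.** $\lambda_{\min}(J_n)\ge c$.

Appendix A.2 shows that C1, C3 and C4 of KPZ imply H1 and H2 for every such $\Theta$. They also imply the additional information bound in (1.2) below.

### Theorem 1

*Assume H1 and H2.*

*(1.1) There is a consistent sequence of estimators that, with probability tending to one, are local maximizers of $l$ on $\Omega$.*

*(1.2) Suppose also that the model is (1) with one of the three kernels, and that $\lambda_{\min}\{J_n(\theta)\}\ge c$ throughout $\Theta$. Then every maximizer of $l$ over $\Theta$ is a consistent solution.*

Part (1.1) is the form of consistency argued for in KPZ, and it is proved in Appendix A.5. Part (1.2) is a supplement, proved in Appendix A.7, on which nothing else depends.

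Two lemmas contain the probabilistic work. For $U\sim N(0,I_m)$ with $m\le n$, and a symmetric $m\times m$ matrix $M$, let
$$G(M)=\frac{U^TMU-\operatorname{tr}M}{2\sqrt n}.$$

### Lemma 1

*Fix $\kappa>0$. All matrices below are symmetric and nonrandom, and may depend on $n$.*

*(a) Uniformly over $\|M\|\le\kappa$,*
$$\log Ee^{G(M)}=\frac{\operatorname{tr}(M^2)}{4n}+O(n^{-1/2}).$$

*(b) If $\|M(\theta)-M(\theta')\|\le\kappa|\theta-\theta'|$ on $\Theta$, then*
$$\sup_{\theta\in\Theta}\frac{|G\{M(\theta)-M(\theta_0)\}|}{|\theta-\theta_0|+n^{-1/2}}=O_p(\log n).$$

Let $S_n=n^{-1/2}\nabla l(\theta_0)$. Write $J_n^{-1}=L_nL_n^T$, with $L_n$ lower triangular and having a positive diagonal. Let $\xi\sim N(0,I_k)$.

### Lemma 2

*Assume H1 and H2. Then $L_n^TS_n\to_d\xi$. Moreover, if $\hat\theta\to_p\theta_0$ and $\hat h=\sqrt n(\hat\theta-\theta_0)$, then*
$$n^{-1/2}\nabla l(\hat\theta)=S_n-J_n\hat h+r_n,\qquad |r_n|=o_p(1)\,(1+|\hat h|).\tag{4}$$

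The lemmas are proved in Appendices A.3 and A.4. They lead directly to the rate and the limit distribution.

### Theorem 2

*Under H1 and H2, every consistent solution satisfies $\sqrt n(\hat\theta-\theta_0)=O_p(1)$, whether $\theta_0$ is an interior or a boundary point.*

### Theorem 3

*Assume H1 and H2, and let $\hat\theta$ be a consistent solution.*

*(3.1) If $\theta_0$ is an interior point of $\Omega$, then*
$$\sqrt n\,L_n^{-1}(\hat\theta-\theta_0)\to_d\xi.$$

*(3.2) If one coordinate of $\theta_0$, numbered first, is a left endpoint and the others are interior, then*
$$\sqrt n\,L_n^{-1}(\hat\theta-\theta_0)\to_d\big(\max(\xi_1,0),\xi_2,\dots,\xi_k\big)^T.$$

*In particular, suppose that $J_n\to J$, and let $N\sim N(0,J^{-1})$. Then $\sqrt n(\hat\theta-\theta_0)$ converges in distribution to $N$ in case (3.1), and in case (3.2) to*
$$N\,\mathbf 1\{N_1>0\}+\Big(N-\frac{J^{-1}e_1}{(J^{-1})_{11}}N_1\Big)\mathbf 1\{N_1\le0\},\tag{5}$$
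*where $e_1$ is the first coordinate vector.*

The proofs are in Appendices A.5 and A.6. Formula (5) is the mixture of Chant (1974) that KPZ invoke. It gives equal weight to a normal law conditioned on $N_1>0$ and to a normal law on the boundary face.

We next compare the two estimators. Theorem 4 of KPZ asserts that the profile version has strictly smaller mean squared error asymptotically. The correct statement is an equality.

### Theorem 4

*Whenever $\Sigma$ is differentiable, the estimating equations of LLG and KPZ have the same solutions for every data set. Estimators selected from these solutions by the same rule therefore have equal mean squared errors for every $n$. Under the assumptions of (3.1) or (3.2), any two consistent solutions differ by $o_p(n^{-1/2})$.*

The proof is in Appendix A.8. Our last result explains why RC1–RC4, recalled in Appendix A.2, cannot be the only assumptions.

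### Theorem 5

*In model (1), let $X$ be a column of ones and $\Omega=(0,\infty)^2$. Use the linear kernel with one gene, whose expression levels are independent and uniform on $[1,2]$. Then RC1–RC4 hold for the density of one subject, and for the density of the whole sample at each $n\ge2$. However, with $\beta$ and $\sigma^2$ fixed, no estimator of $\tau$ is consistent at two distinct values of $\tau$.*

The proof is in Appendix A.9.

One could instead understand "regularity conditions" to include the limit statements used in Appendix A.7 of KPZ. These are that $S_n\to_dN(0,J)$ with $J$ positive definite, and that $-n^{-1}\nabla^2l\to_pJ$ uniformly on shrinking neighborhoods of $\theta_0$. Our proof covers that reading too. Lemma 2, with $J$ in place of $J_n$, then follows by integrating the Hessian along a segment. The proofs of (1.1) and of Theorems 2 and 3 use nothing else about the model.

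## 4. Discussion

Under H1 and H2, consistency, the rate and both limit laws follow from the approximation (4) and the inequality (3). The interior and boundary cases differ only in the set onto which the score is projected. Neither convergence of $J_n$ nor commutativity of $\Sigma$ with its derivatives is required.

Like C4, our conditions exclude kernel matrices of bounded rank. They also exclude the Gaussian kernel when $\tau_0=0$, or when the expression vectors stay in a set of bounded diameter. Dense designs can have slower rates and need other methods; see Qaqish et al. (2026) and Castruccio (2026). We do not treat global maximization over a noncompact $\Omega$, or the tests proposed by KPZ.

Theorem 4 concerns solutions of the estimating equations. Two Newton-type algorithms may still return different values if they stop early or reach different solutions.

## Appendix A. Technical complements

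### A.1. Score equations

Since $\Sigma^{-1}\{Y-X\hat\beta(\theta)\}=PY$, differentiating (2) gives
$$s_1(\theta)_i=\tfrac12Y^TP\Sigma_iPY-\tfrac12\operatorname{tr}(P\Sigma_i).\tag{A.1}$$
The gradient $\nabla_\beta f$ vanishes at $\hat\beta(\theta)$, so the chain rule gives $s_2=s_1$.

Put $m=n-q$. Choose an $n\times m$ matrix $\Gamma$ with $\Gamma^TX=0$ and $\Gamma^T\Sigma(\theta_0)\Gamma=I$, and set
$$U=\Gamma^TY\sim N(0,I_m),\qquad V(\theta)=\Gamma^T\Sigma(\theta)\Gamma,\qquad B_i=V^{-1}V_iV^{-1},$$
where $V_i=\partial V/\partial\theta_i$. The column spaces of $\Sigma^{1/2}\Gamma$ and $\Sigma^{-1/2}X$ are orthogonal complements. Their projections therefore sum to $I$, which gives $P=\Gamma V^{-1}\Gamma^T$. Hence (A.1) becomes
$$\frac1{\sqrt n}\frac{\partial l}{\partial\theta_i}=\frac{U^TB_iU-\operatorname{tr}(B_iV)}{2\sqrt n}=G(B_i)-\frac{\operatorname{tr}\{B_i(V-I)\}}{2\sqrt n}.\tag{A.2}$$
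Because $V(\theta_0)=I$, we also have
$$(S_n)_i=G\{V_i(\theta_0)\},\qquad (J_n)_{ij}=\frac{\operatorname{tr}\{V_i(\theta_0)V_j(\theta_0)\}}{2n}.\tag{A.3}$$

Under H1, the singular values of $\Gamma$ lie in $[c,C]$, so $V$ inherits the bounds of H1. Thus $V^{-1}$ and $B_i$ are bounded and Lipschitz on the convex set $\Theta$, uniformly in $n$, and $J_n$ is bounded. Under H2 as well, both $L_n$ and $L_n^{-1}$ are bounded.

### A.2. Regularity conditions

Conditions RC1–RC4 of KPZ concern a single density. They require, in order:

- a common support, identifiability, and the usual two identities for the score;
- finite, positive definite information;
- third derivatives of the log density that are locally dominated by an integrable function;
- a parameter space that is locally closed at $\theta_0$.

Of the conditions that KPZ take from Cressie and Lahiri, we need three.

**C1.** $\Sigma$ is twice continuously differentiable.

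**C3.** The matrices $Q_n(\theta)$ with entries $\operatorname{tr}(P\Sigma_iP\Sigma_j)/(\|P\Sigma_i\|_F\|P\Sigma_j\|_F)$ converge, uniformly on compact sets, to a continuous positive definite limit.

**C4.** On each compact set and for large $n$, the eigenvalues of $\Sigma$, $\Sigma_i$ and $\Sigma_{ij}$ are bounded, and those of $\Sigma$ are bounded away from zero. For some $\delta,\eta>0$, at least $\delta n$ eigenvalues of each $\Sigma_i$ have absolute value at least $\eta$.

KPZ print the lower bounds in C4 with a $\limsup$. We read this as a $\liminf$, since otherwise they would constrain only a subsequence.

Conditions C1 and C4 give H1 directly. To obtain H2, let $\Pi$ be the orthogonal projection onto the range of $\Gamma$. Under H1, the matrix $P=\Gamma V^{-1}\Gamma^T$ has this range, and its nonzero eigenvalues lie in $[c,C]$. For symmetric $D$, the trace $\operatorname{tr}(PDPD)=\|P^{1/2}DP^{1/2}\|_F^2$ is therefore comparable to $\|\Pi D\Pi\|_F^2$. Since $I-\Pi$ has rank $q$,
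$$c\big(\|D\|_F^2-2q\|D\|^2\big)\le\operatorname{tr}(PDPD)\le C\|D\|_F^2.\tag{A.4}$$
By C4 and (A.4), $\|P\Sigma_i\|_F^2\ge\operatorname{tr}(P\Sigma_iP\Sigma_i)\ge cn$. Now C3 yields, for all $\theta\in\Theta$ and $u\in\mathbb R^k$,
$$2n\,u^TJ_n(\theta)u\ge\lambda_{\min}\{Q_n(\theta)\}\sum_iu_i^2\|P\Sigma_i\|_F^2\ge cn|u|^2.$$

### A.3. Proof of Lemma 1

(a) Let $x_1,\dots,x_m$ be the eigenvalues of $M/\sqrt n$. By rotational invariance, $G(M)$ has the distribution of $\frac12\sum_jx_j(U_j^2-1)$. Since $|x_j|\le\kappa/\sqrt n$,
$$\log Ee^{G(M)}=-\tfrac12\sum_j\{x_j+\log(1-x_j)\}=\tfrac14\sum_jx_j^2+O(n^{-1/2}).$$

(b) Choose a grid $T\subset\Theta\setminus\{\theta_0\}$ of $O(n^k)$ points that comes within $1/n$ of every point of $\Theta$. For $t\in T$, the matrix $D_t=\{M(t)-M(\theta_0)\}/|t-\theta_0|$ has norm at most $\kappa$. Applying (a) to $\pm D_t$ gives
$$E\max_{t\in T}e^{|G(D_t)|}\le\sum_{t\in T}E\big(e^{G(D_t)}+e^{-G(D_t)}\big)=O(n^k).$$
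By Markov's inequality, $\max_t|G(D_t)|=O_p(\log n)$. If $|\theta-t|\le1/n$, then by linearity of $G$,
$$|G\{M(\theta)-M(\theta_0)\}|\le\Big(|\theta-\theta_0|+\frac1n\Big)|G(D_t)|+\frac\kappa n\cdot\frac{|U|^2+m}{2\sqrt n}.$$
The last term does not depend on $\theta$ and is $O_p(n^{-1/2})$. ∎

### A.4. Proof of Lemma 2

Fix $a\in\mathbb R^k$. By (A.3), $a^TL_n^TS_n=G(M)$ for the bounded matrix $M=\sum_i(L_na)_iV_i(\theta_0)$, and
$$\frac{\operatorname{tr}(M^2)}{4n}=\tfrac12a^TL_n^TJ_nL_na=\tfrac12|a|^2.$$
By Lemma 1(a), the moment generating function of $L_n^TS_n$ converges everywhere to that of $\xi$. Hence $L_n^TS_n\to_d\xi$.

For $\theta\in\Theta$, put $t=\theta-\theta_0$ and $h=\sqrt n\,t$. We treat the two terms of (A.2) separately. By Lemma 1(b), uniformly on $\Theta$,
$$G\{B_i(\theta)\}=(S_n)_i+O_p(n^{-1/2}\log n)(1+|h|).$$
In operator norm, $B_i(\theta)=V_i(\theta_0)+O(|t|)$ and $V(\theta)-I=\sum_jt_jV_j(\theta_0)+O(|t|^2)$. A trace is at most $n$ times the operator norm in absolute value, so
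$$\frac{\operatorname{tr}\{B_i(V-I)\}}{2\sqrt n}=(J_nh)_i+O(|t|\,|h|).$$
Substituting $\theta=\hat\theta$, for which $t=o_p(1)$, gives (4). ∎

### A.5. Proof of Theorem 2 and of (1.1)

Suppose that $\hat\theta\to_p\theta_0$ and that, with probability tending to one,
$$\nabla l(\hat\theta)^T(\theta_0-\hat\theta)\le0.\tag{A.5}$$
By H2 and (4),
$$c|\hat h|^2\le\hat h^TJ_n\hat h\le\hat h^T(S_n+r_n)\le|\hat h|\big\{|S_n|+o_p(1)(1+|\hat h|)\big\}.$$
Since $S_n=O_p(1)$, it follows that $\hat h=O_p(1)$, and then $r_n=o_p(1)$. Every consistent solution satisfies (A.5), which proves Theorem 2.

For (1.1), let $\hat\theta$ be a measurable maximizer of the continuous function $l$ on the compact convex set $\Theta\cap\{|\theta-\theta_0|\le n^{-1/4}\}$. It is consistent by construction. It satisfies (A.5) because this set contains $\theta_0$. Hence $|\hat\theta-\theta_0|=O_p(n^{-1/2})$. With probability tending to one, $\hat\theta$ lies strictly inside the ball and is therefore a local maximizer on $\Omega$. ∎

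### A.6. Proof of Theorem 3

Let $\mathcal C=\mathbb R^k$ in case (3.1), and $\mathcal C=\{v:v_1\ge0\}$ in case (3.2). Near $\theta_0$, the set $\Omega$ coincides with $\theta_0+\mathcal C$. Also $L_n\mathcal C=\mathcal C$, because $L_n$ is lower triangular with a positive diagonal.

Put $g=L_n^{-1}\hat h$. With probability tending to one, $g\in\mathcal C$ and, for every $v\in\mathcal C$, the point $\hat\theta+sL_n(v-g)$ lies in $\Omega$ for small $s>0$. Inserting this point in (3), and using (4) and $L_n^TJ_nL_n=I$, gives
$$\{L_n^T(S_n+r_n)-g\}^T(v-g)\le0\qquad\text{for all }v\in\mathcal C.$$
This says that $g$ is the Euclidean projection of $L_n^T(S_n+r_n)$ onto $\mathcal C$.

By Lemma 2 and Appendix A.5, $L_n^T(S_n+r_n)\to_d\xi$. The projection is the identity in case (3.1), and replaces the first coordinate by its positive part in case (3.2). Both maps are continuous, so both limits follow.

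If $J_n\to J$, then $L_n\to L$, the Cholesky factor of $J^{-1}$. Put $N=L\xi$. The boundary limit of $\hat h=L_ng$ is $N-\min(\xi_1,0)Le_1$. This equals (5), since $N_1=L_{11}\xi_1$, $J^{-1}e_1=L_{11}Le_1$ and $(J^{-1})_{11}=L_{11}^2$. ∎

### A.7. Proof of (1.2)

By (A.2), $l$ and $-\frac12\log\det V-\frac12U^TV^{-1}U$ have the same gradient on $\Theta$. If $\mu_j\in[c,C]$ are the eigenvalues of $V(\theta)^{-1}$, it follows that
$$l(\theta)-l(\theta_0)=\sqrt n\,G(I-V^{-1})-\tfrac12\sum_j(\mu_j-1-\log\mu_j).$$
The first term is $O_p(\sqrt n\log n)$ uniformly, by Lemma 1(b). Each summand is at least $c(\mu_j^{-1}-1)^2$, so the sum is at least $c\|V-I\|_F^2$.

Put $\Delta=\Sigma(\theta)-\Sigma(\theta_0)$. Since $P(\theta_0)=\Gamma\Gamma^T$, (A.4) gives $\|V-I\|_F^2\ge c\|\Delta\|_F^2-C$. At a maximizer, $l(\theta)\ge l(\theta_0)$, and hence $\|\Delta\|_F^2=O_p(\sqrt n\log n)$. Consistency follows once we show that
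$$\|\Delta\|_F^2\ge cn|\theta-\theta_0|^2\qquad\text{on }\Theta.\tag{A.6}$$

The information bound and (A.4) give
$$\Big\|\sum_iu_i\Sigma_i(\bar\theta)\Big\|_F^2\ge cn|u|^2\qquad\text{for all }\bar\theta\in\Theta,\ u\in\mathbb R^k.\tag{A.7}$$
For the polynomial and neural network kernels, $\Sigma$ is linear in $\theta$, so (A.7) gives (A.6) directly.

For the Gaussian kernel, $\tau>0$ on $\Theta$, because $\partial\Sigma/\partial\rho$ vanishes at $\tau=0$. Let $\bar\tau=\sqrt{\tau\tau_0}$, $\bar\rho=2/(\rho^{-1}+\rho_0^{-1})$ and $\bar\theta=(\bar\tau,\bar\rho,\sigma_0^2)\in\Theta$. Set
$$u_1=\bar\tau\log(\tau/\tau_0),\qquad u_2=\bar\rho^{\,2}(\rho_0^{-1}-\rho^{-1}),\qquad u_3=\tau+\sigma^2-\tau_0-\sigma_0^2-u_1.$$
The matrices $\Delta$ and $\sum_iu_i\Sigma_i(\bar\theta)$ have the same diagonal. Off the diagonal, their entries are $e^x-e^y$ and $(x-y)e^{(x+y)/2}$ respectively, where
$$x=\log\tau-|\mathbf z_a-\mathbf z_b|^2/\rho,\qquad y=\log\tau_0-|\mathbf z_a-\mathbf z_b|^2/\rho_0.$$
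The first entry is at least as large as the second in absolute value, because $|\sinh s|\ge|s|$. Thus (A.7) gives $\|\Delta\|_F^2\ge cn|u|^2$.

On the compact set $\Theta$ we have $|\tau-\tau_0|\le C|u_1|$ and $|\rho-\rho_0|\le C|u_2|$. Also $|\sigma^2-\sigma_0^2|\le|u_3|+|u_1|+|\tau-\tau_0|$. This proves (A.6).

Finally, $\Theta$ is a neighborhood of $\theta_0$ in $\Omega$. A consistent maximizer over $\Theta$ therefore satisfies (3) with probability tending to one. ∎

### A.8. Proof of Theorem 4

The first two assertions follow from $s_1=s_2$. For the last, Appendix A.6 expresses the standardized error of each consistent solution as the projection of $L_n^TS_n+o_p(1)$ onto $\mathcal C$. Projection is 1-Lipschitz and $L_n$ is bounded, so the two solutions differ by $o_p(n^{-1/2})$. ∎

The argument in Appendix A.8 of KPZ also records that the scores agree. It then expands one of them using a derivative that holds $\hat\beta$ fixed, although $\hat\beta$ varies with $\theta$ in both estimating equations. That step produces the apparent inequality.

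### A.9. Proof of Theorem 5

Let $z=(z_1,\dots,z_n)^T$ contain the expression levels. Given $z$, the sample is Gaussian with covariance $\sigma^2I+\tau zz^T$, and subject $a$ has variance $\sigma^2+\tau z_a^2$.

Both densities are positive on a fixed support and smooth on the open set $\Omega$. Their log derivatives are bounded, locally uniformly in $\theta$, by quadratic polynomials in $Y$. This gives the score identities, RC3 and RC4. Identifiability and positive definite information follow from the linear independence of $I$ and $zz^T$ for $n\ge2$, and of the functions $1$ and $z_a^2$ for one subject.

Now write $Y=X\beta+bz+\epsilon$, where $b\sim N(0,\tau)$ is independent of $(z,\epsilon)$. Given $b$, the law of the data does not depend on $\tau$. For every $n$ and every event $E$ determined by the data, it follows that
$$|\Pr\nolimits_\tau(E)-\Pr\nolimits_{\tau'}(E)|\le d_{\mathrm{TV}}\{N(0,\tau),N(0,\tau')\}<1.$$
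Suppose that $\hat\tau$ were consistent at both $\tau$ and $\tau'\ne\tau$. For $E=\{|\hat\tau-\tau|<|\tau-\tau'|/2\}$, the left side would tend to one, which is a contradiction. ∎
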